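\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Best Responses against a Maximum Disruption Attack\\ by Depth-First Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network formation game with attack and immunisation of Goyal et al., the maximum disruption adversary destroys a vulnerable region whose loss minimises the social welfare. \`Alvarez and Messegu\'e proved that a best response against this adversary is computable in polynomial time when the links of the other players form a connected network.

We give a short, self-contained proof of their theorem. All the links of the responding player start at the same node, so one depth-first search tree rooted there describes the effect of every attack under every candidate strategy. A single knapsack recurrence on this tree then finds a best response. One further knapsack step removes the connectivity assumption.
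\end{abstract}

\section{Introduction}

A link in a network gives access to other agents, but it can also carry an infection. Goyal et al.\ \cite{Goyal} modelled this trade-off by adding an adversary to the reachability game of Bala and Goyal \cite{BG}. Players buy links and may pay to be immunised. The adversary then destroys a connected region of non-immunised players, and each player earns the expected size of her surviving component.

A player has exponentially many strategies, so it is not clear that she can find a best one efficiently. The question is delicate for the \emph{maximum disruption} adversary, who minimises the welfare left after the attack: a single new link can change both the damage caused by an attack and the place where it occurs.

\medskip\noindent
{\bf Related results}.
Friedrich et al.\ \cite{Friedrich} computed best responses in polynomial time against the maximum carnage and random attack adversaries, and left maximum disruption open. \`Alvarez and Messegu\'e \cite{AM} solved this case when the links of the other players form a connected network, and suggested that the assumption could be removed. Their proof builds a meta-tree of generalised biconnected components and uses exchange arguments to compose optimal strategies of its subtrees. It passes through more than twenty intermediate statements. We know of no other proof; the later work of Doubez, Lenzner and Wunderlich \cite{DLW} on the welfare of equilibria refers to \cite{AM} for best responses.

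\medskip\noindent
{\bf Our Contribution}.
We prove the theorem of \cite{AM} with two short lemmas and one recurrence (Theorem~\ref{thm:main}). The simplification has two sources.

\begin{enumerate}
\item We replace the meta-tree by an ordinary \emph{depth-first search tree} rooted at the responding player. Her links are edges to the root, so they never join two different branches. The same tree therefore serves all her candidate strategies, and we need no rules for moving links inside a block.

\item We do not compose optimal strategies. We attach to each partial strategy a \emph{record} of three small integers and list all the records that occur. Records of disjoint subtrees add up, so no exchange argument is needed, and the utility is evaluated only at the root.
\end{enumerate}

The same recurrence, with an additional step, handles networks that are not connected (Theorem~\ref{thm:general}). We are not aware of an earlier proof for that case.

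Several ingredients are borrowed. From \cite{AM} we take the delta value, the idea of trying every value of its minimum, and the knapsack over subtree sizes and their squares. Redirecting links to immunised nodes appears in \cite{Goyal,Friedrich,AM}, and the contraction of vulnerable regions in \cite{Goyal}. Lemma~\ref{lem:tree} is Tarjan's criterion for articulation points \cite{Tarjan}, adapted to added links. Listing attainable vectors is a standard knapsack technique; see \cite{NU}. The only outside result that the proofs use is the basic property of depth-first search stated in Section~\ref{sec:tree}.

\medskip\noindent
{\bf Organisation of the paper}.
Section~\ref{sec:model} defines the game and proves the two lemmas. Section~\ref{sec:dp} gives the recurrence and completes the proof for connected networks. Section~\ref{sec:general}, which is not needed for that proof, treats arbitrary networks.

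\section{Strategies and Attacks under Maximum Disruption}\label{sec:model}

The players are the nodes $N=\{1,\dots,n\}$. Fix a player $u$ and the strategies of all the others. A strategy of $u$ is a pair $(S,i)$. She pays $\alpha$ for a link to each node of $S\subseteq N\setminus\{u\}$, and she pays $\beta$ for immunisation if $i=1$; otherwise $i=0$. The prices $\alpha,\beta>0$ are rational. Let $G(S,i)$ be the undirected graph of the links bought by all players.

Nodes that are not immunised are \emph{vulnerable}. A \emph{region} is a connected component of the subgraph induced by the vulnerable nodes. An attack deletes one region $Z$. With $i$ understood, let $b(Z,S)$ be the size of the component of $u$ in $G(S,i)-Z$, which is $0$ if $u\in Z$. The \emph{delta value} of $Z$ is
\[
\Delta(Z,S)=\sum_{C\text{ component of }G(S,i)-Z}|C|^2 .
\]
This is the total benefit of the players after the attack. It also counts the ordered pairs of surviving nodes, equal or not, that lie in the same component. Costs do not depend on the attack, so the \emph{targets} of the maximum disruption adversary are the regions of minimum delta value. Denote their set by $A(S)$. The utility of $u$ is
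\begin{equation}\label{eq:utility}
U(S,i)=\frac{\sum_{Z\in A(S)}\omega(Z)\,b(Z,S)}{\sum_{Z\in A(S)}\omega(Z)}-\alpha|S|-\beta i .
\end{equation}
Here $\omega(Z)=|Z|$ if the adversary draws a targeted node uniformly, as in the model of \cite{AM}, and $\omega(Z)=1$ if it draws a target region uniformly, as in \cite{Goyal}. Everything below holds for both rules. If there is no region, there is no attack, and the fraction is replaced by the size of the component of $u$. A \emph{best response} is a strategy maximising $U$.

We optimise over $S$ separately for $i=0$ and $i=1$. So fix $i$ and put $G=G(\emptyset,i)$. \emph{Until the end of Section~\ref{sec:dp} we assume that $G$ is connected.}

\subsection{The Meta-Graph $H$}

Let $H$ be obtained from $G$ by contracting each region to one vertex. Each vertex of $H$, or \emph{meta-node}, is a region or a single immunised node. Let $r$ be the meta-node containing $u$. For a meta-node or a set of meta-nodes $X$, write $\|X\|$ for the number of players in it. A link to a meta-node means a link to any one of its nodes. The candidate endpoints are
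\[
L=\begin{cases}
\text{all meta-nodes other than } r & \text{if } i=1,\\
\text{all immunised meta-nodes} & \text{if } i=0.
\end{cases}
\]

\begin{lemma}\label{lem:links}
Some $S\subseteq L$ maximises $U(\cdot,i)$.
\end{lemma}

\begin{proof}
If $i=1$, the regions do not depend on $S$. Each of them is connected, and survives or is deleted as a whole. Hence its nodes are interchangeable as endpoints, and a second link into it is useless.

Let $i=0$, let $S$ be any set of nodes, and let $R$ be the region of $u$ in $G(S,0)$. If $R$ is the only target, then $U(S,0)\le 0\le U(\emptyset,0)$. Otherwise $R\neq N$, so by connectivity every region of $G$ has an immunised neighbour. Form $S'\subseteq L$ by replacing each vulnerable $s\in S$ with an immunised neighbour $s'$ of the region of $s$ in $G$. The regions of $G(S',0)$ are the regions of $G(S,0)$ other than $R$, together with some subsets of $R$. Let $Z$ be one of them.
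\begin{itemize}
\item[(a)] If $Z\cap R=\emptyset$, each $s$ is joined to $s'$ by a path in $G-Z$. So $G(S,0)-Z$ and $G(S',0)-Z$ have the same components, and the values $\Delta$ and $b$ at $Z$ are unchanged.
\item[(b)] If $Z\subseteq R$, then $G(S,0)-R=G-R$ is a subgraph of $G(S',0)-Z$. Counting pairs gives $\Delta(Z,S')\ge\Delta(R,S)$, strictly unless $Z=R$.
\end{itemize}
Some target in $A(S)$ falls under (a), so the minimum delta value is unchanged, and $A(S')$ is either $A(S)$ or $A(S)\setminus\{R\}$. An attack on $R$ gives $u$ nothing. Thus the numerator in \eqref{eq:utility} is unchanged and the denominator does not grow. Since $|S'|\le|S|$, we get $U(S',0)\ge U(S,0)$.
\end{proof}

For $S\subseteq L$, let $H(S)$ be $H$ with an edge added from $r$ to each member of $S$. No such link joins two vulnerable nodes. Hence the regions of $G(S,i)$ are always the vulnerable meta-nodes of $H$, and an attack deletes one vertex of $H(S)$.

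\subsection{The Depth-First Tree $T$}\label{sec:tree}

Depth-first search from $r$ finds, in linear time, a spanning tree $T$ of $H$ rooted at $r$ such that \emph{every edge of $H$ joins a vertex to one of its ancestors} \cite{Tarjan}. Let $T(v)$ consist of $v$ and its descendants.

\begin{definition}\label{def:cut}
Let $S\subseteq L$ and let $c$ be a child of $v$. The subtree $T(c)$ is \emph{cut off} if $v=r$, or if $S\cap T(c)=\emptyset$ and no edge of $H$ joins $T(c)$ to a proper ancestor of $v$. Let $x(v,S)$ and $y(v,S)$ be the sums of $\|T(c)\|$ and of $\|T(c)\|^2$, respectively, over the children $c$ of $v$ with $T(c)$ cut off.
\end{definition}

\begin{lemma}\label{lem:tree}
For every $S\subseteq L$ and every vulnerable meta-node $v$,
\begin{equation}\label{eq:local}
b(v,S)=n-\|v\|-x(v,S),\qquad \Delta(v,S)=b(v,S)^2+y(v,S).
\end{equation}
In particular, both values depend only on $S\cap T(v)$.
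\end{lemma}

\begin{proof}
The added edges end at the root, so every edge of $H(S)$ also joins a vertex to one of its ancestors. Hence, for a child $c$ of $v$, an edge leaving $T(c)$ ends at $v$ or at a proper ancestor of $v$.

If $v=r$, the components of $H(S)-v$ are therefore the subtrees $T(c)$, and \eqref{eq:local} holds with $b(v,S)=0$. If $v\ne r$, the tree $T-T(v)$ is connected and contains $r$ and all other proper ancestors of $v$. So in $H(S)-v$ a subtree $T(c)$ is a component by itself if it is cut off, and lies in the component of $r$ otherwise. This gives \eqref{eq:local}.
\end{proof}

\section{Finding a Best Response in Polynomial Time}\label{sec:dp}

\subsection{Definition of the Records}

Fix an integer $\delta$, to be thought of as the minimum delta value.

\begin{definition}\label{def:record}
A set $S\subseteq L\cap T(v)$ is \emph{feasible at $v$} if $\Delta(z,S)\ge\delta$ for every vulnerable $z\in T(v)$. Its \emph{record} is then
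\[
(k,w,p)=\Big(|S|,\ \sum_z\omega(z),\ \sum_z\omega(z)\,b(z,S)\Big),
\]
where both sums run over the vulnerable $z\in T(v)$ with $\Delta(z,S)=\delta$. Let $P_\delta(v)$ be the set of records of all sets feasible at $v$.
\end{definition}

\subsection{The Recurrence Relation}

Let $v$ have children $c_1,\dots,c_d$, where $d=0$ for a leaf. Whether $T(c_j)$ is cut off depends on $S$ only through $k=|S\cap T(c_j)|$, which is the first entry of a record. Form $Q_j$ from $P_\delta(c_j)$ by appending two entries to each record: $(\|T(c_j)\|,\|T(c_j)\|^2)$ if its value of $k$ makes $T(c_j)$ cut off, and $(0,0)$ otherwise. Let $Q_0$ consist of the zero vector and, if $v\in L$, the vector $(1,0,0,0,0)$. Put
\[
M(v)=Q_0+Q_1+\dots+Q_d,
\]
the set of all sums of one vector from each $Q_j$.

\begin{proposition}\label{prop:rec}
The set $P_\delta(v)$ is obtained as follows. For each $(k,w,p,x,y)\in M(v)$, put $b=n-\|v\|-x$ and output
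\[
\begin{cases}
(k,w,p) & \text{if $v$ is immunised or } b^2+y>\delta,\\
(k,\ w+\omega(v),\ p+\omega(v)\,b) & \text{if $v$ is vulnerable and } b^2+y=\delta,\\
\text{nothing} & \text{otherwise.}
\end{cases}
\]
\end{proposition}

\begin{proof}
A set $S\subseteq L\cap T(v)$ is given by independent choices of $S\cap\{v\}$ and of the sets $S_j=S\cap T(c_j)$. By Lemma~\ref{lem:tree}, $S$ and $S_j$ give the same values $\Delta$ and $b$ throughout $T(c_j)$. So $S$ satisfies the feasibility condition at all $z\neq v$ exactly when every $S_j$ is feasible at $c_j$.

Consequently $M(v)$ is the set of vectors $(|S|,w,p,x(v,S),y(v,S))$ for such sets $S$, where $w$ and $p$ are the sums of Definition~\ref{def:record} taken over $z\ne v$. It remains to impose the condition at $v$ and to add the term of $v$. By \eqref{eq:local}, the stated rule does exactly this.
\end{proof}

\subsection{The Algorithm}

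\begin{theorem}[\`Alvarez and Messegu\'e \cite{AM}]\label{thm:main}
If the links of the players other than $u$ form a connected network on $N$, then a best response of $u$ against the maximum disruption adversary can be computed in polynomial time.
\end{theorem}

\begin{proof}
Fix $i$. If $G$ has no vulnerable node, then $S=\emptyset$ is optimal. Otherwise, for each $\delta\in\{0,\dots,n^2\}$, compute the sets $P_\delta(v)$ from the leaves to the root by Proposition~\ref{prop:rec}. Form each $M(v)$ one summand at a time, removing duplicates and storing with each vector one set $S$ that produces it. Every vector that arises has integer entries with $0\le k,w,x\le n$ and $0\le p,y\le n^2$. All the sets therefore have polynomial size, and the computation takes polynomial time.

A set $S\subseteq L$ is feasible at $r$ with $w>0$ exactly when $\delta$ is its minimum delta value. In that case \eqref{eq:utility} reads
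\[
U(S,i)=p/w-\alpha k-\beta i .
\]
Every $S\subseteq L$ has its minimum delta value in $\{0,\dots,n^2\}$. Hence, by Lemma~\ref{lem:links}, maximising this expression over all $\delta$ and all $(k,w,p)\in P_\delta(r)$ with $w>0$ gives an optimal $S$ for this $i$. The better of the results for $i=0$ and $i=1$ is a best response.
\end{proof}

\begin{remark}
The entry $p$ affects no other entry and no test, and a larger $p$ is always better. Among vectors that differ only in $p$, we may thus keep only the largest. Adding a child then combines $O(n^5)$ vectors with $O(n^2)$ vectors. There are fewer than $n$ tree edges and $O(n^2)$ values of $\delta$, so $O(n^{10})$ arithmetic operations suffice if the sets $S$ are stored by back pointers.
\end{remark}

\section{Networks that are not Connected}\label{sec:general}

We now combine the components by one more knapsack. Treating them separately, with a knapsack for the wholly vulnerable ones, follows \cite{Friedrich}.

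\begin{theorem}\label{thm:general}
For arbitrary strategies of the other players, a best response of $u$ against the maximum disruption adversary can be computed in polynomial time.
\end{theorem}

\begin{proof}
Fix $i$ and define $H$, $r$ and $L$ as before. If $G$ has no vulnerable node, it is optimal to buy one link to each component that avoids $u$ and has more than $\alpha$ nodes. So assume that $G$ has a vulnerable node.

\medskip\noindent
\emph{Candidate links.} When $i=0$, call a component of $H$ \emph{exposed} if it is a single vulnerable meta-node other than $r$, and add these meta-nodes to $L$. When $i=1$, no component is called exposed.

Lemma~\ref{lem:links} remains true. Its proof for $i=1$ did not use connectivity. For $i=0$, a region of $G$ without an immunised neighbour is either $r$ or exposed. In forming $S'$, drop the links into $r$ if it has no such neighbour, keep one link into each exposed component that $S$ meets, and replace the other vulnerable endpoints as before. The description of the regions of $G(S',0)$, the comparisons (a) and (b), and the conclusion are unchanged.

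\medskip\noindent
\emph{Records of the parts.} Call the components of $H-r$ \emph{parts}. A part is \emph{attached} if an edge of $H$ joins it to $r$. For $S\subseteq L$, let $\nu$ be the size of the component of $u$ in $G(S,i)$, and let $q$ be the sum of the squared sizes of the other components. We try all integers $0\le\nu\le n$ and $0\le q,\delta\le n^2$. Given these, we list the records of the feasible sets $S\cap K$ for each part $K$, in the sense of Definition~\ref{def:record} with $K$ in place of $T(v)$. There are three cases.

\begin{enumerate}
\item \emph{$K$ is not attached and $S\cap K=\emptyset$.} For vulnerable $v\in K$,
\[
b(v,S)=\nu,\qquad \Delta(v,S)=\nu^2+q-\|K\|^2+\sum_{C\text{ component of }K-v}\|C\|^2 .
\]
So feasibility and the record are computed directly.

\item \emph{$K$ is exposed and $S$ meets it.} Then $K$ merges into the region of $u$, which is treated below. We give it the record $(1,0,0)$.

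\item \emph{Otherwise}, some $a\in K$ is adjacent to $r$ in $H(S)$, and the vulnerable meta-nodes of $K$ remain regions. Take a depth-first tree of $K$ rooted at $a$ and make $r$ the parent of $a$. The proof of Lemma~\ref{lem:tree}, applied within the component of $r$ in $H(S)$, gives for vulnerable $v\in K$
\[
b(v,S)=\nu-\|v\|-x(v,S),\qquad \Delta(v,S)=b(v,S)^2+y(v,S)+q .
\]
Proposition~\ref{prop:rec}, with these expressions in place of \eqref{eq:local}, lists the records. If $K$ is attached, one choice of $a$ serves every $S$. If not, take the union over all $a\in K\cap L$, each time forcing $a\in S$ by deleting the zero vector from $Q_0$ at $a$.
\end{enumerate}

\noindent
\emph{Combining the parts.} Append four entries to each record: $(\|K\|,\|K\|^2,0,0)$ in case 1, $(0,0,\|K\|,\|K\|^2)$ in case 2, and zeros in case 3. Form all sums $(k,w,p,x,y,x',y')$ of one vector from each part, again storing a set $S$ for each sum. Keep those with $x=n-\nu$ and $y=q$. These equations say that $\nu$ and $q$ are the true values for $S$, so the formulas used above are valid for every vector kept.

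If $i=0$, it remains to treat the region $R$ of $u$. It has $\|r\|+x'$ nodes, and $b(R,S)=0$. Deleting it leaves exactly the parts that are not in case 2, so
\[
\Delta(R,S)=\sum_{K\text{ part}}\|K\|^2-y' .
\]
Discard the vector if this is less than $\delta$, and add $\omega(R)$ to $w$ if it equals $\delta$.

Each remaining vector with $w>0$ comes from a set $S$ of utility $p/w-\alpha k-\beta i$. Conversely, every $S\subseteq L$ yields such a vector when $\nu$, $q$ and $\delta$ take their true values. We therefore obtain a best response by taking the maximum over all these vectors and both values of $i$. Throughout, the vectors have at most seven integer entries, each of absolute value at most $n^2$, so the running time is polynomial.
\end{proof}

\end{document}
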